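# The Price of Accuracy in Sampling Convex Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a convex body $K\subset\mathbb R^d$ be given by a membership oracle and a black box that returns uniform points of $K$. Narayanan and Niyogi showed that $O^*(d/\epsilon)$ calls produce a point whose law is $\epsilon$-close to uniform on $\partial K$. We show that the factor $d$ can be removed and that, in high dimension, the factor $1/\epsilon$ cannot. For every convex body, $O(1/\epsilon)$ black box samples suffice. Conversely, already for prisms of polynomial aspect ratio, any algorithm with a fixed budget and no preprocessing needs $\Omega(\min\{1/\epsilon,\sqrt d/\log^7d\})$ calls. It needs $\Omega(\min\{1/\epsilon,d^{2/5}/\log^5 d\})$ samples even if $d^2/\log^{25}d$ membership queries are free. When the number of calls is measured in expectation, the lower bound is $\Omega(\min\{1/\epsilon,d^{1/3}/\log^5d\})$.

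## 1 Introduction

A random point of a convex body can be turned into a random point of its surface. The algorithm Csample of Narayanan and Niyogi [10], which builds on [2], adds a small Gaussian vector to an interior point and reports where the resulting segment leaves the body, if it does. Its expected cost is $O^*(d/\epsilon)$ calls.

Samplers for the interior depend only logarithmically on $1/\epsilon$. So does the stochastic billiard of Dieker and Vempala [5], which samples surfaces of bounded curvature in a number of steps polynomial in $d$. One might therefore expect the factor $d$ in Csample to be intrinsic and the factor $1/\epsilon$ to be avoidable. We prove that the opposite is true once $d$ exceeds a fixed power of $1/\epsilon$.

The closest lower bounds concern algorithms that have no black box. Following [12, 8], Vempala [15] proved that sampling a convex body takes $\Omega(d^2/\log^2d)$ membership queries. Liu, Peng, Stepin and Tang [9] proved a nearly cubic bound for rounding. These results do not bound the cost of a reduction to interior sampling, since one call to the black box already solves the problem of [15]. Goyal and Rademacher [7] allow both oracles, but their bound is for learning the body. We know of no earlier lower bound for surface sampling in the model of [10].

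### 1.1 Summary of Main Results

Write $L=\ln d$.

(i) Theorem 1 shows that the trial used in Csample, run with a different schedule of step lengths, needs only $O(1/\epsilon)$ samples. It needs the same number of membership queries, apart from logarithmic terms for binary search.

(ii) Theorem 2 is the main result. It concerns bodies with polynomially bounded radii, and outputs of inverse polynomial precision. An algorithm limited to $N$ samples and $Q\le d^2/L^{25}$ queries has error at least $1/(200N)$ on some such body whenever
$$N^3\min\{N^2,\,N+Q\}\le d^2/L^{25}.$$
For these bodies, the optimal fixed budget of calls is therefore $\Theta(1/\epsilon)$ when $L^7/\sqrt d\le\epsilon\le1/L$. We also show that the optimal expected number of calls is $\Theta(1/\epsilon)$ when $L^5/d^{1/3}\le\epsilon\le 1/L$. In particular, no reduction from surface sampling to interior sampling makes $\mathrm{polylog}(d/\epsilon)$ calls, even in expectation.

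The hard body is a linear image of the product of a thin triangle and a cube. The points within relative distance $\eta$ of the sharp edge carry about $\eta$ of the surface area but only about $\eta^2$ of the volume. For $N\ll1/\eta$, the samples visit this region far less often than the output must. It is easy to find some point there. However, the output must also look like a random point of the cube, and we show that the only such points within reach lie next to the samples or their reflections in the origin.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $B_r$ for the ball of radius $r$ about the origin. The uniform probability measure on $\partial K$ is $\tilde\lambda_{\partial K}$. The letter $C$ denotes absolute constants that may change from line to line.

A *sample* is a call to the black box $\mathcal B$, which returns independent uniform points of $K$. A *query* is a call to the membership oracle. An algorithm knows radii with $B_r\subseteq K\subseteq B_R$. It may be randomized and adaptive, and only its calls are counted.

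**Definition 1.** *An algorithm is $(\epsilon,\delta)$-accurate on $K$ if its output $X$ can be coupled with $X'\sim\tilde\lambda_{\partial K}$ so that $\mathbb P[\|X-X'\|>\delta]\le\epsilon$.*

Suppose an algorithm ends, as Csample does, with a segment whose exit point from $K$ is within $\epsilon$ of uniform in total variation. Then $O(\log(2R/\delta))$ bisection queries make it $(\epsilon,\delta)$-accurate. Our lower bound thus covers such algorithms.

## 2 Removing the Dimension

**Theorem 1.** *Let $B_r\subseteq K\subseteq B_R$ be a convex body, $0<\epsilon<1/2$ and $0<\delta<R$.*

1. *Dsample is $(\epsilon,\delta)$-accurate on $K$.*
2. *Every run uses $O(1/\epsilon)$ samples and $O\big(\frac1\epsilon+\log\frac1\epsilon\log\log\frac{16R}r+\log\frac{2R}\delta\big)$ queries.*

### 2.1 Algorithm Dsample

A *trial with step $s$* draws $x$ from $\mathcal B$ and $g\sim N(0,I)$, and succeeds if $x+sg\notin K$. This is the procedure Ctry of [10].

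**Algorithm 1** *Dsample*

1. Draw $\lceil C\log(1/\epsilon)\rceil$ pairs $(x,g)$. By binary search, find the least power of two $\hat s\in[r/(16d),2R/d]$ for which at least $1/8$ of the pairs have $x+\hat sg\notin K$. If there is none, take the largest.
2. Set $J=\lceil\log_2(2/\epsilon)\rceil$. For $j=0,\dots,J$, run $128\cdot2^{J-j}$ fresh trials with step $2^{j-J-1}\hat s$.
3. At the first success, locate the exit point of the segment to within $\delta$ and output it. If no trial succeeds, output the origin.

### 2.2 Correctness

Let $V$ and $S$ be the volume and surface area of $K$, and put $s_0=\sqrt{2\pi}\,V/S$.

**Lemma 1.** *A trial with step $as_0$ succeeds with probability between $a-\pi a^2/2$ and $a$. Given success, its exit point is within $2a$ of $\tilde\lambda_{\partial K}$ in total variation.*

**Proof:** Let $\mathbf n$ be the outer unit normal. For fixed $v$, the points $x\in K$ whose segment $[x,x+v]$ exits through $\Delta\subseteq\partial K$ have volume at most $\int_\Delta\langle v,\mathbf n\rangle_+$. Averaging over $v=as_0g$ shows, as in [10], that the unnormalized law of the exit point is at most $a\tilde\lambda_{\partial K}$.

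We bound its total mass by a classical property of the covariogram (see [14]). Put $F(v)=V^{-1}\int_{\partial K}\langle v,\mathbf n\rangle_+$. Let $\ell(y)$ be the length of the chord of $K$ above $y\in v^\perp$. For $t\ge0$ define
$$\phi(t)=\frac{\mathrm{vol}(K\cap(K-tv))}V=\frac1V\int_{v^\perp}(\ell(y)-t\|v\|)_+\,dy .$$
This function is log-concave by the Brunn–Minkowski inequality, with $\phi(0)=1$ and $\phi'(0+)=-F(v)$. Hence $1-\phi(1)\ge1-e^{-F(v)}\ge F(v)-F(v)^2/2$.

For $v=as_0g$ we have $\mathbb EF=a$, and Minkowski's integral inequality gives $\mathbb EF^2\le\pi a^2$. The total mass is thus at least $a(1-\pi a/2)$, and both claims follow. □

**Proof of part (1) of Theorem 1:** Since $dV=\int_{\partial K}\langle z,\mathbf n(z)\rangle$, we have $r/d\le V/S\le R/d$. The grid of Step 1 therefore contains a point of $(s_0/32,s_0/16]$ and a point of $[s_0/4,s_0/2)$. By convexity, success is monotone in the step. By Lemma 1, the success probability is at most $1/16$ at the first point and at least $0.15$ at the second. Hoeffding's inequality gives $s_0/16\le\hat s\le s_0/2$ with probability at least $1-\epsilon/2$.

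On this event, stage $j$ has $2^{j-J}/32\le a\le2^{j-J}/4$. Each of its trials succeeds with probability at least $a/2$, so the stage fails with probability at most $e^{-2}$. The remaining error is at most
$$\sum_{j\ge0}e^{-2j}\,2^{j-J-1}+e^{-2(J+1)}\le2^{-J}\le\epsilon/2.\qquad\square$$

### 2.3 Complexity

**Proof of part (2) of Theorem 1:** Step 1 searches a grid of $O(\log(2R/r))$ values, reusing its $O(\log(1/\epsilon))$ pairs. Step 2 makes at most $1024/\epsilon$ trials. Step 3 bisects a segment that may first be shortened to length at most $3R$. □

## 3 The Lower Bound

From now on, $d$ is larger than an absolute constant and $\delta=d^{-41}$. Let $\mathcal K_d$ consist of the bodies $K$ that are affine images of (triangle)$\times[-1,1]^{d-2}$ and satisfy $B_{d^{-41}}\subseteq K\subseteq B_{d^{41}}$.

**Theorem 2.** *Let $N,Q$ be positive integers, and let an algorithm be $(\epsilon,\delta)$-accurate on every $K\in\mathcal K_d$. Then*
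$$\epsilon\ge\frac1{200N}$$
*in each of the following cases.*

1. *It always uses at most $N$ samples and $Q$ queries, where $Q\le d^2/L^{25}$ and $N^3\min\{N^2,N+Q\}\le d^2/L^{25}$.*
2. *On every $K\in\mathcal K_d$, its expected number of samples and queries together is at most $N$, where $N\le d^{1/3}/L^5$.*

Case 1 includes $N=Q\le\sqrt d/L^7$. It also includes $N\le d^{2/5}/L^5$ with any $Q\le d^2/L^{25}$.

### 3.1 The Hard Bodies

Fix positive integers $m,Q$ and a number $0<\eta\le1/8$ such that
$$Q\le d^2/L^{24},\qquad m\min\{m^2,m+Q\}\le\eta^2d^2/L^{24}.\tag1$$
In particular, $m\le d/L^{12}$ and $\eta\ge1/d$. Put $n=\lfloor d/3\rfloor$ and $n'=d-1-m-n\ge d/2$. Write points of $\mathbb R^d$ as $(y,z,\omega)\in\mathbb R^m\times\mathbb R^{n+n'}\times\mathbb R$.

Choose three matrices with independent entries. The matrices $G$ ($n'\times n'$) and $G'$ ($n'\times n$) have entries uniform on $[-1,1]$. The matrix $A$ ($(n+n')\times m$) has entries uniform on $[-d^{22},d^{22}]$. Define hidden coordinates $u\in\mathbb R^n$ and $u'\in\mathbb R^{n'}$ by
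$$\begin{pmatrix}u\\u'\end{pmatrix}=H(z-Ay),\qquad H=\begin{pmatrix}I&0\\d^4G'&G\end{pmatrix}.$$
Let $P$ be the set of $(y,z)$ for which $(y,u,u')\in[-1,\frac12]\times[-1,1]^{d-2}$, and let
$$K=\{(y,z,\omega):(y,z)\in P,\ |\omega|\le d^{-40}(1+y_1)\}.$$
The shear $A$ will prevent the samples from revealing their hidden coordinates. The block $u'$ will keep the output close to the span of the samples. The block $u$ is where we test whether the output looks random.

Set $t_1=mL^2/n$, $t=L^8t_1\le4/L^2$, and $\psi(x)=(x-1+t)_+$.

**Definition 2.** *A vector $u\in[-1,1]^n$ is typical if*
$$\#\{i:u_i\ge1-t_1\}\ge\frac{nt_1}4\qquad\text{and}\qquad\sum_i\psi(u_i)\ge\frac{nt^2}4-2t\sqrt{nt}.$$
*Let $\mathcal T$ be the set of points of $\partial K$ at which $u$ is typical and $1+y_1\le\eta$.*

For uniform $u_i$ we have $\mathbb E\psi(u_i)=t^2/4$ and $\mathbb E\psi(u_i)^2=t^3/6$. By the Chernoff and Chebyshev inequalities, a uniform $u$ is typical with probability at least $3/4$.

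### 3.2 Proof of Theorem 2

**Lemma 2.** *Assume (1).*

1. *With probability $1-O(d^{-2})$, we have $K\in\mathcal K_d$ and $\tilde\lambda_{\partial K}(\mathcal T)\ge\eta/3$.*
2. *Suppose an algorithm makes at most $Q$ queries and draws $\nu\le m$ samples. Averaging over $K$ as well as the run,*
$$\mathbb P[\mathrm{dist}(X,\mathcal T)\le\delta]\le2\eta^2\,\mathbb E\nu+O(d^{-2}).$$

To deduce the theorem, take $\eta=1/(24N)$. In case 1 take $m=N$, and in case 2 take $m=Q=288N^2$. In both cases (1) holds for large $d$.

Stop the algorithm, with output $0$, if it tries to exceed $m$ samples or $Q$ queries. On $K\in\mathcal K_d$ this never happens in case 1. In case 2 it has probability at most $\eta/12$, by Markov's inequality. For the stopped algorithm, $\mathbb E\nu\le N+O(m/d^2)$. Accuracy and Lemma 2 now give
$$\frac\eta3-\epsilon-\frac\eta{12}\le2\eta^2N+o(\eta)=\frac\eta{12}+o(\eta).$$
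Thus $\epsilon\ge\eta/8>1/(200N)$. □

### 3.3 The Output Stays Near a Sample

Lemma 2 rests on two further lemmas, proved in Section 4 and Section 3.4 respectively. The first says that finding a nonzero vector in a random cone with $k$ constraints takes nearly $k^2$ queries, even when the dimension is much larger than $k$.

**Lemma 3.** *Let $W_1,\dots,W_k$ be independent and uniform on $[-1,1]^D$, where $D\le d$, $Q\ge1$ and $\sqrt Q\,L^8\le k\le d$. A strategy asks at most $Q$ adaptive questions of the form "is $W_i\in E_i$ for every $i$?", where the $E_i$ are Borel sets. It then names a vector $w$. With probability at least $1-d^{-4}$,*
$$\max_i\langle W_i,w\rangle\ge\|w\|/L^2.$$

The second describes the typical points in a random section of the cube. For $c\in\mathbb R^m$, let $\alpha=\|c\|_\infty$, and let $s=(\|c\|^2-\alpha^2)^{1/2}$ be the distance from $c$ to the nearest coordinate axis.

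**Lemma 4.** *Let $U$ be an $n\times m$ matrix with independent entries uniform on $[-1,1]$. With probability at least $1-d^{-2}$, the following holds. If $\|c\|\le d$ and $Uc$ is within $d^{-2}$ of a typical vector in $\ell_\infty$, then*
$$s+|1-\alpha|\le Ct_1,\tag2$$
$$1-\alpha\le s/L^3+C\sqrt m\,L^6/n.\tag3$$

**Proof of Lemma 2 (part 1):** Let $M$ be a square matrix of order at most $d$ whose entries are independent with densities at most $2$. The inner product of one column with the unit normal to the others has conditional density at most $2\sqrt d$. So with probability $1-O(d^{-2})$, every column is at distance at least $d^{-4}$ from the span of the others. The rows of $M^{-1}$ have the reciprocals of these distances as their lengths. Hence
$$\mathbb P[\|M^{-1}\|>d^5]=O(d^{-2}).\tag4$$

The map $(y,z)\mapsto(y,u,u')$ always has norm at most $d^{30}$. If $\|G^{-1}\|\le d^5$, then $\|H^{-1}\|\le d^{11}$ and the inverse map has norm at most $d^{24}$. In that case $P$ lies between the balls of radii $d^{-30}/2$ and $d^{25}$, and $K\in\mathcal K_d$.

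The two facets $|\omega|=d^{-40}(1+y_1)$ have total area at least $2\,\mathrm{vol}(P)$, and $(y,z)$ is uniform on $P$ under their surface measure. The rest of $\partial K$ has area at most $3d^{-40}\,\mathrm{area}(\partial P)\le6d^{-9}\mathrm{vol}(P)$. Therefore
$$\tilde\lambda_{\partial K}(\mathcal T)\ge(1-d^{-2})\cdot\frac{2\eta}3\cdot\frac34\ge\frac\eta3.\qquad\square$$

**Proof of Lemma 2 (part 2):** Draw $m$ samples in advance and hand them out in order. Let $Y,Z,U,U'$ be the matrices whose columns are their $y,z,u,u'$ coordinates. The entries of $U$ and $U'$ are independent and uniform on $[-1,1]$. They are also independent of $Y$, of the heights $\omega$, and of $A,G,G'$. The square matrix $Y$ has independent entries with densities at most $4/3$.

*Step 1: the samples hide $U,U',G,G'$.* Put
$$\tilde A=ZY^{-1}=A+H^{-1}\begin{pmatrix}U\\U'\end{pmatrix}Y^{-1}.$$
The second summand is independent of $A$. By (4), its norm is at most $d^{17}$ with probability $1-O(d^{-2})$. A translation of that size changes the law of $A$ by at most $d^2\cdot d^{17}/d^{22}$ in total variation. At a cost of $O(d^{-2})$, we may therefore assume in Steps 2 and 3 that $\tilde A$ is independent of $(Y,\text{heights},U,U',G,G')$, with $A$ recovered from the displayed formula.

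Fix $Y$, $\tilde A$, the heights and the algorithm's coins. This fixes all the samples, while $U,U',G,G'$ retain their independent uniform entries. For any point $(y,z,\omega)$, set $c=Y^{-1}y$ and $(b,b')=z-\tilde Ay$. These vectors do not depend on the hidden matrices, and
$$u=Uc+b,\qquad u'=U'c+Gb'+d^4G'b.\tag5$$
A query is thus a conjunction of conditions, each involving at most one row of $U$ or of $[\,U'\ G\ G'\,]$.

From here on, $y,u,u',c,b,b'$ refer to the output $X$. We work on the event $\mathrm{dist}(X,\mathcal T)\le\delta$. On it, $(y,u,u')$ is within $d^{-11}$ of the corresponding coordinates of a point in the closure of $\mathcal T$.

*Step 2: the output is nearly in the span.* Condition on $U$. Apply Lemma 3 to the $n'$ rows of $[\,U'\ G\ G'\,]$ and the vector $(c,b',d^4b)$. Since $\|u'\|_\infty\le2$, this vector has norm at most $2L^2$, except with probability $d^{-4}$. Then $\|c\|\le d$ and $\|b\|\le d^{-3}$. By (5) and Lemma 4, the bounds (2) and (3) hold except with probability $O(d^{-2})$, and also $\|Uc\|_\infty\le1+d^{-2}$.

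*Step 3: the nearby facets obstruct movement.* Put $\theta=4\sqrt{m+Q}\,L^8/n$, so that $\theta=o(1)$. For each $j\le m$ and each sign, let
$$I=\{i:\pm U_{ij}\ge1-\theta\}.$$
By Chernoff's inequality, all these sets have at least $\sqrt Q\,L^8$ elements, except with probability $O(d^{-2})$.

For each $j$ and sign, condition on everything except the entries $U_{il}$ with $i\in I$ and $l\ne j$. Apply Lemma 3 to these shortened rows and to the vector $c$ with its $j$th coordinate deleted. By a union bound, all $2m$ conclusions hold except with probability $O(d^{-2})$.

Now choose $j$ and the sign so that $c_j=\pm\alpha$. Some $i\in I$ then satisfies
$$\alpha(1-\theta)+s/L^2\le(Uc)_i\le1+d^{-2}.$$
Together with (3), this gives $s/L^2\le s/L^3+C\theta$, and so $s\le CL^2\theta$. The same two inequalities give $|1-\alpha|\le CL^2\theta$. Combining these bounds with (2), and then using (1), we obtain
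$$\|c\mp e_j\|\le\frac{CL^{10}}d\min\{m,\sqrt{m+Q}\}\le\frac\eta{2\sqrt m}.\tag6$$

*Step 4: a sample near the edge was drawn.* We return to the original experiment. The first row of $Y$ has norm at most $\sqrt m$, so (6) gives $|y_1\mp Y_{1j}|\le\eta/2$. Thus $1\pm Y_{1j}\le2\eta$. Since $Y_{1j}\le1/2$, the sign is $+$.

Also $\|U\|\le\sqrt{nm}$, so (5) and (6) give $\|u-Ue_j\|\le\sqrt n/10$. Conditional on $K$ and on a run that never draws sample $j$, the column $Ue_j$ is uniform on $[-1,1]^n$. A ball of radius $\sqrt n/10$ has measure at most $4^{-n}$ under this law.

Outside an event of probability $O(d^{-2})$, the algorithm has therefore drawn a sample with $1+Y_{1j}\le2\eta$. Each new sample has this property with conditional probability $\frac49(2\eta)^2\le2\eta^2$. Summing over the draws proves the lemma. □

### 3.4 Typical Points of a Random Section

**Proof of Lemma 4:** Rounding $c$ to the grid $d^{-4}\mathbb Z^m$ changes $\alpha$, $s$ and each entry of $Uc$ by at most $d^{-3}$. It suffices to treat the grid points of norm at most $d+1$, with tolerance $\gamma=2d^{-2}$ in place of $d^{-2}$. There are at most $e^{6mL}$ of them, so for each we may discard events of probability $O(e^{-mL^2/24})$.

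Fix a nonzero grid point $c$, with $c_j=\pm\alpha$. The entries of $Uc$ are independent copies of
$$\chi=\alpha v+\zeta.$$
Here $v=\pm U_{ij}$ is uniform on $[-1,1]$. The variable $\zeta$ is independent of $v$, centered, and $s$-subgaussian. The density $f$ of $\chi$ is even and log-concave.

*Proof of (2).* Suppose $Uc$ is within $\gamma$ of a typical vector. Then no entry exceeds $1+t_1$, and at least $nt_1/4$ entries lie in $[1-2t_1,1+t_1]$. Since $nt_1=mL^2$, this has probability at most $e^{-mL^2/24}$ unless
$$\mathbb P[\chi>1+t_1]\le t_1\qquad\text{and}\qquad\mathbb P[1-2t_1\le\chi\le1+t_1]\ge t_1/8.$$
We may assume both inequalities. As $f$ is nonincreasing on $[0,\infty)$, they imply
$$f(1-2t_1)\ge1/24,\qquad f(1+49t_1)\le1/48.\tag7$$
In particular, $\mathrm{Var}\,\chi=\|c\|^2/3\ge1/C$.

Suppose $s>0$. Sort the coordinates of $c$ by decreasing absolute value and deal them alternately into two groups. The groups have norms at least $\|c\|/\sqrt2$ and $s/\sqrt2$. Accordingly $f=f_1*f_2$, with $f_1$ and $f_2$ even and log-concave. A log-concave density on the line is bounded by the reciprocal of its standard deviation. So $f$ has Lipschitz constant at most $2\|f_1\|_\infty\|f_2\|_\infty\le C/s$. By (7), $s\le Ct_1$. This bound is trivial when $s=0$, and in either case it implies $\alpha\ge1/C$.

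Next, $f(x)=\mathbb P[|x-\zeta|\le\alpha]/(2\alpha)$. Hence (7) gives
$$\mathbb P[|1-2t_1-\zeta|\le\alpha]\ge\frac\alpha{12},\qquad\mathbb P[|1+49t_1-\zeta|>\alpha]\ge\frac\alpha{24}.$$
Chebyshev's inequality yields $|1-\alpha|\le49t_1+Cs$, which proves (2).

*Proof of (3).* We may assume (2) and $\sigma:=1-\alpha>0$. Let $\Delta=\psi(\chi)-\psi(v)$. The function $x\mapsto\mathbb E\psi(\alpha v+x)$ has value $(t-\sigma)^2/(4\alpha)$ at $0$ and second derivative at most $1$. Since $\sigma=o(t)$ and $t=o(1)$,
$$\mathbb E\Delta\le\frac{(t-\sigma)^2}{4\alpha}-\frac{t^2}4+s^2\le-\frac{t\sigma}4+s^2.$$
Moreover, $|\Delta|\le\sigma+|\zeta|$ and $\mathbb P[\Delta\ne0\mid\zeta]\le2(t+|\zeta|)$. As $s\le t$, it follows that $\mathbb E|\Delta|^p\le p!\,t\,(C(\sigma+s))^p$ for all integers $p\ge2$.

Let $\Delta_i$ be the value of $\Delta$ in row $i$. By Bernstein's inequality, except with probability $e^{-nt_1}$,
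$$\sum_i\Delta_i\le-\frac{nt\sigma}4+ns^2+C(\sigma+s)n\sqrt{tt_1}\le nt\Big(-\frac\sigma4+\frac{C(\sigma+s)}{L^4}\Big).\tag8$$
Bernstein's inequality also shows that, except with probability $2me^{-L^2}$, every column and sign satisfies $\sum_i\psi(\pm U_{ij})\le nt^2/4+Lt\sqrt{nt}$. If $Uc$ is within $\gamma$ of a typical vector, we then have
$$\sum_i\Delta_i\ge-(L+2)t\sqrt{nt}-n\gamma\ge-2Lt\sqrt{nt}.$$
Comparing with (8) gives $\sigma\le s/L^3+CL\sqrt{t/n}$, which is (3). □

## 4 Finding a Vector in a Random Cone

It remains to prove Lemma 3. As in [12, 8, 15], we reveal the first violated constraint of each query, which keeps the rows conditionally independent. We then show that the numbers $\langle W_i,w\rangle$ have a small sum and a large sum of squares, and that no small set of rows accounts for the latter.

### 4.1 Preliminaries and Notation

Put $h=\lfloor k/L^6\rfloor\ge\sqrt Q\,L^2/2$. Let $\mu$ be the uniform probability measure on $[-1,1]^D$.

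In a *protocol*, player $i$ holds $W_i$. The players write on a board in cyclic order for a fixed finite number of rounds. Each message belongs to a finite set and is a Borel function of the writer's row and the earlier messages. The inputs that produce a given transcript $\Pi$ form a product $A_1\times\dots\times A_k$, and the same holds for partial transcripts.

**Definition 3.** *A protocol is light if, for every $i$ and every value of the other rows, at most $e^h$ transcripts occur as $W_i$ varies.*

Write
$$\xi_i=\mathbb E[W_i\mid\Pi],\qquad S_i=\mathbb E[W_iW_i^T\mid\Pi],\qquad\beta=\max_i\ln\frac1{\mu(A_i)}.$$
In a light protocol, once the other rows are fixed, the possible sets $A_i$ partition the cube into at most $e^h$ parts. Hence
$$\mathbb P[\beta>h+x]\le ke^{-x}\qquad(x\ge0).\tag9$$

**Lemma 5.** *In a light protocol, with probability at least $1-d^{-5}$,*
$$\Big\|\sum_i\xi_i\Big\|\le\frac{Ck}{L^{3/2}}\qquad\text{and}\qquad\Big\|\sum_iS_i-\frac k3I\Big\|\le\frac{Ck}{L^{3/2}}.$$

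**Lemma 6.** *In a light protocol, with probability at least $1-d^{-5}$, every unit vector $w$ and every set $\mathcal I$ of at most $h$ players satisfy $\sum_{i\in\mathcal I}\langle\xi_i,w\rangle^2\le ChL^2$.*

### 4.2 Proof of Lemma 3

We may fix the strategy's coins and assume $\|w\|=1$. Answer each question in one round. The players announce in turn whether their condition holds, and after the first objection the others pass.

A player *retires* upon making $\lceil Q/h\rceil$ objections, so at most $h$ players retire. In later rounds its row is replaced by a public substitute, drawn uniformly from the rows consistent with its announcements so far. Given the board, the rows in use are independent and uniform on their consistent sets. A replacement therefore preserves the joint law of the board and the rows in use. Consequently, the final rows in use and $w$ have the same joint law as in the lemma. It suffices to find a player who has not retired and has $\langle W_i,w\rangle\ge L^{-2}$.

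Add a last round in which every player announces $\langle W_i,w\rangle$ for its original row, rounded down to a multiple of $1/d$. Fix the public random seeds that generate the substitutes. Given the other rows, the transcript is determined by the rounds in which player $i$ objects up to its retirement, together with its last message. The number of possibilities is at most
$$(Q+1)^{\lceil Q/h\rceil}\cdot3d^{3/2}\le e^{C\sqrt Q\,L}\le e^h.$$
So the protocol is light. Assume the conclusions of Lemmas 5 and 6.

Put $x_i=\langle\xi_i,w\rangle$. The last round ensures that $|\langle W_i,w\rangle-x_i|\le1/d$ and $w^TS_iw\le x_i^2+d^{-2}$. Lemma 5 gives
$$\Big|\sum_ix_i\Big|\le Ck/L^{3/2},\qquad\sum_ix_i^2\ge k/4.$$
By Lemma 6, the $h$ largest squares sum to at most $ChL^2\le k/8$, and every other term has $|x_i|\le CL$. Thus $\sum_i|x_i|\ge k/(CL)$. The bound on $\sum_ix_i$ then implies $\sum_i(x_i)_+\ge k/(CL)$.

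By Lemma 6 and Cauchy–Schwarz, the retired players contribute at most $ChL\le Ck/L^5$ to this last sum. Some other player therefore has $x_i\ge1/(CL)$, and so $\langle W_i,w\rangle\ge L^{-2}$. □

### 4.3 Proof of Lemma 5

The lemma is a matrix analogue of the O'Donnell–Servedio inequality for decision trees [11]. We use two known results.

**Theorem 3.** *Let $p\ge2$ be an even integer. For a random symmetric matrix $M$, put $|||M|||_p=(\mathbb E\operatorname{tr}M^p)^{1/p}$.*

1. *(Randrianantoanina [13].) For a finite martingale difference sequence $(D_\tau)$ of symmetric matrices and fixed signs $\varepsilon_\tau$, we have $|||\sum\varepsilon_\tau D_\tau|||_p\le Cp\,|||\sum D_\tau|||_p$.*
2. *(Noncommutative Khintchine inequality; see [4].) For fixed symmetric matrices $M_i$ and independent uniform signs $\varepsilon_i$, we have $|||\sum\varepsilon_iM_i|||_p\le C\sqrt p\,\big(\operatorname{tr}(\sum M_i^2)^{p/2}\big)^{1/p}$.*

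Let $V_i=(1,W_i)\in\mathbb R^{D+1}$ and $\Sigma=\mathbb EV_iV_i^T=\mathrm{diag}(1,I/3)$. Put
$$T_i=\mathbb E[V_iV_i^T\mid\Pi],\qquad M_i=T_i-\Sigma,\qquad\Lambda=\Big\|\sum_iM_i\Big\|.$$
Both quantities in the lemma are at most $\Lambda$. Take $p=2\lceil L\rceil$, so that $(D+1)^{1/p}\le2$.

Reveal the messages one at a time. A message changes the conditional law of its writer's row only, and the order of the writers is fixed. For any signs $\varepsilon_i$, the sum $\sum M_i$ is therefore a martingale transform of $\sum\varepsilon_iM_i$ by fixed signs. Apply part 1 of Theorem 3, average the $p$th powers over the signs, and apply part 2. This gives
$$\|\Lambda\|_{L^p}\le CL^{3/2}\,\Big\|\,\big\|\textstyle\sum_iM_i^2\big\|^{1/2}\Big\|_{L^p}.\tag{10}$$

For a unit vector $a$, Hoeffding's inequality gives $\mathbb Ee^{\langle a,V_i\rangle^2/C}\le2$. Conditioning on a set of measure at least $e^{-\beta}$ and using Jensen's inequality, we get $\|T_i\|\le C(1+\beta)$. Hence
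$$M_i^2\preceq2T_i^2+2\Sigma^2\preceq C(1+\beta)T_i+2I,$$
and so $\|\sum M_i^2\|\le C(1+\beta)(k+\Lambda)$.

By (9), $\|1+\beta\|_{L^p}\le Ch$. Substituting into (10) and using Cauchy–Schwarz,
$$\|\Lambda\|_{L^p}^2\le CL^3h\,(k+\|\Lambda\|_{L^p}).$$
Since $\Lambda$ is bounded and $h\le k/L^6$, this implies $\|\Lambda\|_{L^p}\le Ck/L^{3/2}$. Finally, $\mathbb P[\Lambda>e^3\|\Lambda\|_{L^p}]\le e^{-3p}\le d^{-6}$. □

### 4.4 Proof of Lemma 6

We split $w$ into a sparse part and a flat part, a standard device for matrices with independent rows (see [1]). The $\xi_i$ are dependent, so the flat part needs a different argument. We use a change of measure related to reverse hypercontractivity [3].

For $\vartheta\in\{\pm1\}^D$ and $|\rho|\le1/8$, let $\mu_{\rho\vartheta}$ be the probability measure with density $\prod_j(1+\rho\vartheta_ju_j)$ relative to $\mu$. For $x\in[-1,1]^D$, let $\pi_x$ be the product law on $\{\pm1\}^D$ with mean $x$.

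**Claim.** *If $E\subseteq[-1,1]^D$ has positive measure and centroid $\xi$, then*
$$\mathbb E_{\vartheta\sim\pi_x}\ln\frac{\mu_{\rho\vartheta}(E)}{\mu(E)}\ge\rho\langle x,\xi\rangle-3\rho^2\Big(\|x\|^2+\ln\frac1{\mu(E)}\Big).$$

We first deduce the lemma. For a unit vector $z\in\mathbb R^k$, put $\rho_i=z_i/8$ and define a function of the transcript by
$$\Psi_z=\mathbb E_{\vartheta\sim\pi_0}\prod_i\frac{\mu_{\rho_i\vartheta}(A_i)}{\mu(A_i)}.$$
The product sets of distinct transcripts are disjoint, so $\mathbb E\Psi_z\le1$. We have $\mathrm{KL}(\pi_x\|\pi_0)\le\|x\|^2$. The Gibbs variational inequality and the Claim therefore give, simultaneously for all $x\in[-1,1]^D$,
$$\ln\Psi_z\ge\frac18\Big\langle x,\sum_iz_i\xi_i\Big\rangle-\frac3{64}(\|x\|^2+\beta)-\|x\|^2.$$

For each set of $h$ players, choose a $\frac12$-net of the unit vectors supported on it. The union $\mathcal N$ of these nets can be taken to have size at most $(5k)^h\le e^{2hL}$. By Markov's inequality and (9), except with probability $2d^{-6}$, we have $\beta\le8h$ and $\ln\Psi_z\le8hL$ for all $z\in\mathcal N$. On this event,
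$$\Big\langle x,\sum_iz_i\xi_i\Big\rangle\le9\|x\|^2+ChL\qquad(z\in\mathcal N,\ x\in[-1,1]^D).\tag{11}$$

Write a unit vector as $w=w'+w''$, where $w'$ keeps the coordinates of absolute value at most $h^{-1/2}$. Then $w''$ has at most $h$ nonzero coordinates. Taking $x=\sqrt h\,w'$ in (11) and using the net, we get
$$\Big(\sum_{i\in\mathcal I}\langle\xi_i,w'\rangle^2\Big)^{1/2}\le C\sqrt h\,L\qquad(|\mathcal I|\le h).$$

For fixed unit vectors $z$ and $a$, the variable $\sum_iz_i\langle\xi_i,a\rangle$ is a conditional expectation of $\sum_iz_i\langle W_i,a\rangle$. By Jensen's inequality it is $1$-subgaussian. Take a union bound over $\mathcal N$ and over the analogous net of unit vectors $a\in\mathbb R^D$ with at most $h$ nonzero coordinates. Except with probability $d^{-6}$, this gives
$$\Big(\sum_{i\in\mathcal I}\langle\xi_i,w''\rangle^2\Big)^{1/2}\le C\sqrt{hL}$$
for all $|\mathcal I|\le h$ and all such $w''$. Adding the two bounds proves Lemma 6. □

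**Proof of the Claim:** Let $u$ be uniform on $E$, and put $\bar u_j=\mathbb E[u_j\mid u_1,\dots,u_{j-1}]$. Pinsker's inequality and the chain rule give
$$\sum_j\mathbb E\bar u_j^2\le2\ln\frac1{\mu(E)}.\tag{12}$$
Define
$$a_j=1+\rho(\vartheta_j-x_j)(u_j-\bar u_j)\ge\tfrac12,\qquad b_j=1+\rho\vartheta_ju_j\ge\tfrac78.$$
For fixed $\vartheta$, successive conditioning shows that $\mathbb E_u\prod_ja_j=1$. By Jensen's inequality,
$$\ln\frac{\mu_{\rho\vartheta}(E)}{\mu(E)}=\ln\mathbb E_u\prod_jb_j\ge\mathbb E_u\Big[\Big(\prod_la_l\Big)\sum_j\ln\frac{b_j}{a_j}\Big].$$
Now average over $\vartheta\sim\pi_x$, independent of $u$. For fixed $u$, the $a_l$ are independent with mean $1$. The right side becomes $\sum_j\mathbb E[a_j\ln(b_j/a_j)]$, and
$$a_j\ln\frac{b_j}{a_j}\ge a_j\Big(1-\frac{a_j}{b_j}\Big)\ge(b_j-a_j)-\frac87(b_j-a_j)^2.$$
Finally, $b_j-a_j=\rho\,(\vartheta_j\bar u_j+x_j(u_j-\bar u_j))$. Its mean is $\rho x_j\mathbb Eu_j$, and its second moment is at most $\rho^2(\mathbb E\bar u_j^2+x_j^2)$. Summing over $j$ and using (12) completes the proof. □

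## 5 Extensions and Limitations

The proof of Lemma 2 never uses the coordinate $\omega$ of the output. Theorem 2 therefore also holds when the target is the uniform measure on the projection of $K$ onto a given coordinate hyperplane.

The lower bound concerns one surface point, with every call counted. It does not bound the cost per point after preprocessing, and it uses bodies that are polynomially elongated. Some cap on $Q$ is necessary in any lower bound on samples, because polynomially many queries can simulate $\mathcal B$ to high accuracy [6]. For $\epsilon$ below the ranges in Section 1.1, Theorem 2 still gives lower bounds polynomial in $d$, but we do not prove matching upper bounds there.
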